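# Oracle Complexity of Proximal Quasi-Newton Subproblems with Nonconvex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex regularizer, a proximal step in a limited-memory metric reduces to a small root-finding problem. Vom Dahl, De Marchi and Kanzow recently applied this reduction to nonconvex regularizers. We study how far any such approach can go when the regularizer is a black box with an exact unscaled proximal oracle. In the worst case, an $\varepsilon$-stationary point of the subproblem costs $\Theta(\log(1/\varepsilon))$ calls in the metric $\sigma I-uu^\top$, but $\Theta(\varepsilon^{-2})$ calls in the metric $\sigma I+uu^\top$, in every dimension $n\ge8$ and even with randomization. In high dimension, a single regularizer gives a tight lower bound for all $\sigma$ at once. For a general positive definite metric, we give bounds in terms of the codimension of its top eigenspace. They show that deterministic polylogarithmic cost is possible exactly when this codimension is at most one.

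**MSC:** 90C26, 90C53, 90C60.

## 1 Introduction

Each iteration of the regularized proximal quasi-Newton method (RPQN) of vom Dahl, De Marchi & Kanzow [1] needs a stationary point of a model function. After moving the current iterate to the origin and absorbing the linear term into the regularizer, the model problem reads

$$\operatorname*{minimize}_{y\in\mathbb R^n}\quad g(y):=\varphi(y)+\tfrac12\|y\|_H^2. \tag{S}$$

**Assumption 1.**

(a) The matrix $H$ is known, symmetric and positive definite.

(b) The function $\varphi\colon\mathbb R^n\to\mathbb R\cup\{\infty\}$ is lower semicontinuous, finite at $0$, and has an affine minorant.

We call $y$ an *$\varepsilon$-solution* of (S) if

$$g(y)\le g(0)\qquad\text{and}\qquad \operatorname{dist}(0,\partial g(y))\le\varepsilon .$$

For $\varepsilon=0$ these points form the local proximity operator of [1].

In RPQN, $H$ is a multiple of the identity plus a correction of small rank $r$. Algorithm 2 of [1] tries to solve (S) through an equation $\Xi(\alpha)=0$ in $r$ unknowns, using only the unscaled proximity operator of $\varphi$. Every root gives a solution. The second open question in the conclusion of [1] asks how this solver is related to the local proximity operator for nonconvex $\varphi$. We address it by bounding what *any* solver with the same access to $\varphi$ can achieve.

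### 1.1 Related work

For convex $\varphi$, the reduction is due to Becker & Fadili [2] and Becker, Fadili & Ochs [3]. It applies to corrections of either sign. The map $\Xi$ is then Lipschitz and strongly monotone, and for rank one, bisection converges linearly.

For smooth nonconvex functions, Carmon, Duchi, Hinder & Sidford [4] proved an $\Omega(\varepsilon^{-2})$ bound in high dimension. Dimensions one and two were treated by Chewi, Bubeck & Salim [5] and Hollender & Zampetakis [6]. Higher fixed dimensions were treated recently by Zhou, Liu & Suzuki [7] and Ou, Paudice & Wang [8]. These results concern local oracles. They do not apply directly to a proximal call, which solves a nonconvex problem globally.

The closest result is that of Hamaguchi, Marumo & Takeda [9]. They show that deterministic algorithms need $\Omega(\varepsilon^{-2})$ projections onto a convex set, in growing dimension, for a known quadratic with Hessian $-I+e_1e_1^\top$. Moving a multiple of $\|y\|^2$ into the regularizer turns this into an instance of (S) with a rank-one correction. Their projections then correspond to proximal step sizes below $1/\lambda_{\max}(H)$. The longer steps, which the low-rank reduction uses, are not covered. Our lower bounds allow all step sizes and randomization, and hold either in fixed dimension or for all shifts at once.

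### 1.2 Contributions

Let $\Delta$ be a known bound on $g(0)-\inf g$, and put

$$d(H):=\operatorname{rank}\big(\lambda_{\max}(H)I-H\big).$$

We obtain the following worst-case numbers of proximal calls for fixed $H$ as $N:=\Delta/\varepsilon^2\to\infty$ (Corollary 5.4).

| $d(H)$ | Calls | Algorithms |
|---|---|---|
| $1$ | $\Theta(\log N)$ | deterministic or randomized |
| $2$ | $\Theta(\sqrt N)$ | deterministic |
| $3$ | $\Omega(N^{(\sqrt{13}-1)/4})$ and $O(N)$ | deterministic or randomized |
| $4,5,6$ | $\widetilde\Theta(N)$ | deterministic; also randomized for $d=6$ |
| $\ge7$ | $\Theta(N)$ | deterministic or randomized |

The lower bounds come from an equivalence (Theorem 5.3). Consider $\rho$-weakly convex regularizers, with $\rho$ strictly between the two largest distinct eigenvalues of $H$. On this class, (S) has the same complexity, up to constants, as finding a stationary point with descent of a smooth function of $d(H)$ variables. We combine this with the known bounds of [5–8].

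The rank of the correction is therefore the wrong measure of difficulty. We have $d(\sigma I-uu^\top)=1$, whereas $d(\sigma I+uu^\top)=n-1$. The Kleinmichel matrices of [1] with memory $M$ have $d\ge n-M$.

RPQN reacts to a failed inner solve by increasing $\sigma$. Theorem 4.3, whose proof is independent of [5–8], shows that this does not improve the attainable relative accuracy. For $H=\sigma I+uu^\top$ and $n\gtrsim q\log q$, the best residual that $q$ calls can guarantee has order $\|u\|^2\|y^*\|/\sqrt q$, where $y^*$ minimizes $g$. One regularizer enforces this for every $\sigma$. The same construction gives an example in $\mathbb R^3$ where $\Xi$ has no root for any $\sigma$.

### 1.3 Organization

Section 2 fixes the oracle model, and Section 3 gives the upper bounds. Section 4 proves the lower bound for all shifts, and Section 5 treats fixed dimension. Section 6 applies the results to quasi-Newton matrices. Two technical proofs are in Appendix A.

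### 1.4 Notation

We write $\|y\|_H^2=\langle y,Hy\rangle$, and $\partial$ denotes the limiting subdifferential. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. The closed ball of radius $r$ about $w$ is $\mathbb B_r(w)$. A tilde on $\Omega$ or $\Theta$ hides powers of a logarithm. Throughout,

$$\lambda:=\lambda_{\max}(H),\qquad \kappa:=\lambda_{\max}(H)-\lambda_{\min}(H),\qquad d:=d(H).$$

## 2 Preliminaries

### 2.1 Proximal oracle

**Definition 2.1.** A *call* takes $\tau>0$ and $w\in\mathbb R^n$. It returns the lexicographically least point $y$ of

$$\operatorname{prox}_{\varphi/\tau}(w)=\operatorname*{argmin}_{y}\big\{\varphi(y)+\tfrac\tau2\|y-w\|^2\big\},$$

together with $\varphi(y)$ and $\varphi(w)$.

By Assumption 1, this set is nonempty and compact, and $g$ attains its minimum. Our upper bounds hold for any choice of the returned point. Computation between calls is free. Randomized algorithms must succeed with probability at least $2/3$ on each instance.

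Consider the least worst-case number of calls needed for an $\varepsilon$-solution, over all $\varphi$ with $g(0)-\inf g\le\Delta$. Replacing $\varphi$ by $\varepsilon^{-2}\varphi(\varepsilon\,\cdot)$ shows that it depends only on $H$ and $N=\Delta/\varepsilon^2$. We denote it by $P_H(N)$, and by $P_H^\rho(N)$ when $\varphi$ is restricted to be $\rho$-weakly convex. Each quantity has a deterministic and a randomized version.

### 2.2 Stationary points of smooth functions

Let $h\colon\mathbb R^d\to\mathbb R$ have a $1$-Lipschitz gradient and satisfy $h(0)-\inf h\le N$. Let $Q_d(N)$ be the least worst-case number of value-and-gradient queries needed to find $z$ with

$$h(z)\le h(0),\qquad\|\nabla h(z)\|\le1. \tag{1}$$

The following results are rescaled to our normalization. They were proved without the first requirement in (1), which can only increase the cost.

**Theorem 2.2.** For fixed $d$ and $N\to\infty$:

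(a) $Q_1(N)=\Omega(\log N)$ for randomized algorithms [5, Theorem 5].

(b) $Q_2(N)=\Omega(\sqrt N)$ for deterministic algorithms [6, Theorem 3.2].

(c) $Q_3(N)=\Omega(N^{(\sqrt{13}-1)/4})$ for randomized algorithms. Moreover, $Q_d(N)=\widetilde\Omega(N)$ for deterministic algorithms if $d\ge4$, and for randomized algorithms if $d\ge6$ [8, Theorem 4].

(d) $Q_d(N)=\Omega(N)$ for randomized algorithms if $d\ge7$ [7, Theorem 7].

## 3 Solution of the subproblems

If $d=0$, one call solves (S). Suppose that $d\ge1$, and write $H=\lambda I-VV^\top$ with $V\in\mathbb R^{n\times d}$, so that $\|V\|^2=\kappa$. Define

$$m(\alpha):=\min_y\big\{g(y)+\tfrac12\|V^\top y-\alpha\|^2\big\},\qquad\alpha\in\mathbb R^d.$$

This is the Toland dual, which is used in [3] for convex $\varphi$. The properties we need do not depend on convexity.

**Lemma 3.1.** The function $m$ is continuous, $m\ge\inf g$, and $m(0)\le g(0)$. Let the call $(\lambda,V\alpha/\lambda)$ return $y$, and set $\xi:=\alpha-V^\top y$. Then

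$$m(\alpha)=g(y)+\tfrac12\|\xi\|^2,\qquad V\xi\in\partial g(y),$$

and

$$m(\beta)\le m(\alpha)+\langle\xi,\beta-\alpha\rangle+\tfrac12\|\beta-\alpha\|^2\qquad\text{for all }\beta. \tag{2}$$

*Proof.* The function minimized in the definition of $m$ equals

$$\varphi(y)+\tfrac\lambda2\|y\|^2-\langle V\alpha,y\rangle+\tfrac12\|\alpha\|^2.$$

Hence the call returns a minimizer, and $m-\frac12\|\cdot\|^2$ is finite and concave, thus continuous. Fermat's rule gives $V\xi\in\partial g(y)$. Using $y$ as a candidate for $m(\beta)$ gives (2), and using $0$ as a candidate gives $m(0)\le g(0)$. The bound $m\ge\inf g$ is immediate. ∎

An $\varepsilon$-solution is therefore obtained from any $\alpha$ with $m(\alpha)\le m(0)$ and $\|\xi\|\le\varepsilon/\sqrt\kappa$.

**Proposition 3.2.** Let $y^*$ minimize $g$. With $q$ calls, a deterministic algorithm finds $y$ with $g(y)\le g(0)$ and

$$\operatorname{dist}(0,\partial g(y))\le\frac{\min\{\sqrt{2\kappa\Delta},\ \kappa\|y^*\|\}}{\sqrt q}.$$

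*Proof.* Set $\alpha_1=0$ and $\alpha_{k+1}=\alpha_k-\xi_k$, which is the proximal-gradient method for (S). By (2), $m(\alpha_{k+1})\le m(\alpha_k)-\frac12\|\xi_k\|^2$. Consequently,

$$\min_{k\le q}\|V\xi_k\|^2\le2\kappa\,(m(0)-\inf g)/q.$$

The candidates $0$ and $y^*$ show that $m(0)-\inf g\le\min\{\Delta,\frac\kappa2\|y^*\|^2\}$. ∎

For small $d$ one can do better. The next result adapts the trapping idea of [6, 10] to the nonsmooth function $m$. Its proof is in Appendix A.

**Proposition 3.3.** If $K:=\kappa\Delta/\varepsilon^2\ge2$, a deterministic algorithm finds an $\varepsilon$-solution with $O_d(\log K+K^{(d-1)/2})$ calls.

## 4 A lower bound for all spectral shifts

We use the method of randomly rotated chains, as in [4]. The additional difficulty is to keep long proximal steps from skipping along the chain.

### 4.1 Construction

Let $T\ge2$ and $\theta:=1/\sqrt T$. Let $e,v_1,\dots,v_T\in\mathbb R^n$ be orthonormal. For $1\le i\le T$ and $s\in\{-1,1\}$, define

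$$a_i:=v_1+\dots+v_{i-1}+\tfrac12v_i,\qquad \ell_{i,s}(y):=\tfrac{i\theta}8\|y\|-s\langle a_i,y\rangle,\qquad \ell:=\min_{i,s}\ell_{i,s}.$$

The regularizer is

$$\varphi(y):=-\|y\|+\|y\|^2-\tfrac12\langle e,y\rangle^2+\tfrac\theta{32}\|y\|\,\ell(y). \tag{3}$$

Since $\|a_i\|\le\sqrt T$, we have $\theta|\ell(y)|\le\|y\|$. Thus $\varphi$ is coercive. It is also locally Lipschitz and semialgebraic.

Call $(i,s)$, or just $i$, *active* at $y\ne0$ if $\ell_{i,s}(y)=\ell(y)$. Write $y=r\omega$ with $r=\|y\|$. Comparing an active pair with $(i,-s)$ and $(i\pm1,s)$ gives $s\langle a_i,\omega\rangle\ge0$ and

$$s\langle v_i+v_{i+1},\omega\rangle\le\theta/4\quad\text{if }i<T, \tag{4}$$

$$s\langle v_{i-1}+v_i,\omega\rangle\ge\theta/4\quad\text{if }i>1. \tag{5}$$

We first show that approximate stationary points lie at the end of the chain.

**Lemma 4.1.** Let $H=\sigma I+ee^\top$ with $\sigma>0$, and let $y^*$ minimize $g$. If $\operatorname{dist}(0,\partial g(y))\le\theta\|y^*\|/512$, then $y\neq0$ and the index $T$ is active at $y$.

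*Proof.* We have

$$g(r\omega)=-r+\tfrac12\big(2+\sigma+\tfrac\theta{16}\ell(\omega)\big)r^2.$$

Minimizing along rays gives $\|y^*\|\le(2+\sigma-\frac1{16})^{-1}<1$.

Away from $0$, the function $g$ is a finite minimum of smooth functions. Each limiting subgradient is therefore the gradient of an active one, namely

$$\Big(-1+\big(2+\sigma+\tfrac\theta{16}\ell(\omega)\big)r\Big)\omega-\tfrac{s\theta r}{32}\big(a_i-\langle a_i,\omega\rangle\omega\big). \tag{6}$$

The norm of (6) tends to $1$ as $r\to0$. Also, $g(y)=-\|y\|+O(\|y\|^2)$ has no regular subgradient at $0$. Hence all elements of $\partial g(0)$ have norm $1$, and $y\ne0$.

Choose an active pair for which (6) has norm at most $\theta\|y^*\|/512$. Its two terms are orthogonal. The first gives

$$r\ge\frac{1-1/512}{2+\sigma+1/16}\ge\frac{\|y^*\|}2,$$

and the second then gives $\|a_i-\langle a_i,\omega\rangle\omega\|\le\frac18$.

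Suppose that $i<T$. Taking the inner product with $v_i+v_{i+1}$ yields

$$\langle a_i,\omega\rangle\langle v_i+v_{i+1},\omega\rangle\ge\tfrac12-\tfrac{\sqrt2}8>\tfrac14 .$$

But (4) and $0\le s\langle a_i,\omega\rangle\le\sqrt T$ bound this product by $\frac14$. Hence $i=T$. ∎

Let $\varphi^k$ be defined as in (3), with the minimum restricted to $i\le k$. It does not depend on $v_{k+1},\dots,v_T$.

**Lemma 4.2.** Let $1\le k\le T$ and $\tau>0$. Suppose that

$$|\langle v_j,w\rangle|\le\tfrac\theta{32}\|w\|\qquad\text{for all }j\ge k. \tag{7}$$

Then no index $i>k$ is active at a nonzero point of $\operatorname{prox}_{\varphi/\tau}(w)$. Moreover, the call $(\tau,w)$ has the same reply for $\varphi$ and $\varphi^k$.

*Proof.* Let $y=r\omega\ne0$ be a proximal point with active pair $(i,s)$. Replacing $\ell$ by $\ell_{i,s}$ can only increase the proximal objective, and preserves its value at $y$. Thus $y$ remains a global minimizer. Restricting to the sphere of radius $r$ shows that $\omega$ minimizes

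$$J(\omega'):=-\tfrac12\langle e,\omega'\rangle^2-\big\langle b+\tfrac{s\theta}{32}a_i,\omega'\big\rangle,\qquad b:=\tau w/r,$$

over the unit sphere. There is a Lagrange multiplier $\Lambda$ with

$$(\Lambda I-ee^\top)\omega=b+\tfrac{s\theta}{32}a_i. \tag{8}$$

As in the classical trust-region argument [11], every unit vector $\omega'$ satisfies

$$0\le J(\omega')-J(\omega)=\tfrac12\big\langle\omega'-\omega,(\Lambda I-ee^\top)(\omega'-\omega)\big\rangle .$$

The multiples of the vectors $\omega'-\omega$ are dense in $\mathbb R^n$. Hence $\Lambda\ge1$, *whatever the value of $\tau$*.

Now (8) gives $\|b\|\le\Lambda+\frac1{32}\le2\Lambda$. For $j\ge k$, (7) and (8) imply

$$|\langle v_j,\omega\rangle|\le\frac{\theta\|b\|+\theta}{32\Lambda}\le\frac{3\theta}{32}<\frac\theta8 .$$

By (5), $i\le k$.

If $w\ne0$, then (5) and (7) also exclude active indices above $k$ at $w$. Thus $\varphi^k\ge\varphi$, with equality at $w$ and on $\operatorname{prox}_{\varphi/\tau}(w)$. The two proximal sets and the returned values coincide. ∎

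### 4.2 Optimal accuracy

**Theorem 4.3.** Let $q\ge1$, $T=q+2$, $n\ge10^4\,T\ln T$ and $0\ne u\in\mathbb R^n$. Consider any randomized algorithm that makes at most $q$ calls and outputs a point $y$. There is a coercive, locally Lipschitz, semialgebraic regularizer for which, with probability at least $3/4$,

$$\operatorname{dist}(0,\partial g_\sigma(y))>\frac{\|u\|^2\,\|y_\sigma^*\|}{512\sqrt{q+2}}\qquad\text{for all }\sigma>0 .$$

Here $g_\sigma$ is the objective of (S) for $H=\sigma I+uu^\top$, and $y^*_\sigma$ is any minimizer of it.

For each $\sigma$, Proposition 3.2 attains this order.

*Proof.* By scaling the regularizer and $\sigma$ by $\|u\|^2$, we may assume that $u=e$ is a unit vector. Use (3) with a uniformly random orthonormal family $v_1,\dots,v_T$ in $e^\perp$. Fix the algorithm's seed, and assume that it makes exactly $q$ calls.

Consider the reference run in which call $k$ is answered using $\varphi^k$. Let $w_1,\dots,w_q$ be its query points and $w_{q+1}$ its output. Then $w_k$ depends only on $v_1,\dots,v_{k-1}$. Conditionally on these vectors, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. The standard spherical cap bound gives

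$$\Pr\Big(|\langle v_j,w_k\rangle|>\tfrac\theta{32}\|w_k\|\Big)\le2\exp\Big(-\frac{n-T}{2048\,T}\Big)\le\frac1{4T^2}.$$

With probability at least $3/4$, therefore, each $w_k$ satisfies (7) with index $k$.

On this event, Lemma 4.2 and induction show that the true run equals the reference run. The output satisfies (7) with $k=T-1$. By (5), it is zero or the index $T$ is inactive at it. Lemma 4.1 gives the inequality for every $\sigma$. Averaging over the seed yields one family $v_1,\dots,v_T$ with the stated property. ∎

For $H=\sigma I+uu^\top$, the map in [1, Algorithm 2] is

$$\Xi(\alpha)=\alpha-\langle u,Y(\alpha)\rangle,\qquad Y(\alpha)\in\operatorname{prox}_{\varphi/\sigma}(-\alpha u/\sigma).$$

**Corollary 4.4.** Take (3) with $n=3$ and $T=2$, and let $u=e$. For every $\sigma>0$ and every selection $Y$, the map $\Xi$ has no root.

*Proof.* At a root, Fermat's rule gives $0\in\partial g(Y(\alpha))$. By Lemma 4.1, $Y(\alpha)\neq0$ and index $2$ is active there. But $-\alpha e/\sigma$ satisfies (7) with $k=1$, which contradicts Lemma 4.2. ∎

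**Remark 4.5.** With this regularizer, let $B_0=I+ee^\top$ and $f=\frac12\|\cdot\|_{B_0}^2$. Start RPQN at $0$, and require an exact root of $\Xi$. Then every iteration is unsuccessful, although $0$ is not stationary for $f+\varphi$. This does not contradict the theorems of [1], which assume that a subproblem solution is found whenever one exists. It shows that Algorithm 2 need not meet that assumption.

## 5 Complexity in fixed dimension

We now embed an arbitrary smooth problem in $d(H)$ variables into (S), so that each proximal call can be answered with a bounded number of gradient queries.

### 5.1 A locally determined surrogate

The first step replaces $h$ by a function that a few queries reveal on an entire ball. The proof, based on a Whitney-type partition of unity [12], is in Appendix A.

**Lemma 5.1.** There is $L=L(d)\ge1$ with the following property. Let $h$ be as in Section 2.2, with $N\ge1$ and $\|\nabla h(0)\|>1$, and put $z_0=-\nabla h(0)$. One can associate with $h$ a $C^2$ function $\hat h$ such that:

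(a) $\|\nabla^2\hat h\|\le L$, $\hat h(0)=0$, and $\hat h(z)\ge\frac14\|z\|-N$ for all $z$.

(b) If $\hat h(z)\le0$ and $\|\nabla\hat h(z)\|\le\frac14$, then $z_0+z$ satisfies (1).

(c) Given $z_0$ and any $w$, $O_d(1)$ queries to $h$ determine $\hat h$ on the ball about $w$ of radius $(1+\|\nabla\hat h(w)\|)/L$.

### 5.2 Embedding

Let $d\ge1$, let $\lambda'$ be the largest eigenvalue of $H$ below $\lambda$, and fix $\rho\in(\lambda',\lambda)$. In an eigenbasis, write $y=(z,t)\in\mathbb R^d\times\mathbb R^{n-d}$, so that

$$\|y\|_H^2=\|z\|_A^2+\lambda\|t\|^2,\qquad 0\prec A\preceq\lambda'I .$$

Set

$$\gamma:=(\rho-\lambda')/3,\qquad\nu:=\lambda'+2\gamma,\qquad R:=12N.$$

Fix a concave nondecreasing $C^2$ function $\vartheta$ with $\vartheta(r)=r-1$ for $r\le0$ and $\vartheta(r)=0$ for $r\ge2$. Define

$$\Psi(z,t):=\hat h(z)+\tfrac12\|t\|^2,\qquad W:=N\vartheta(\Psi/N).$$

By Lemma 5.1(a), $-2N\le W\le0$, and $W$ vanishes outside $\mathcal D:=\{\|z\|\le R,\ \|t\|\le R\}$. Wherever $\Psi\le2N$, we have

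$$\|\nabla\Psi\|^2\le2L(\Psi-\inf\Psi)\le6LN.$$

Hence $\|\nabla^2W\|\le L':=L(1+6\|\vartheta''\|_\infty)$. With $\eta:=\gamma/(2L')$, define

$$\varphi:=\eta W+\varphi_0, \tag{9}$$

where

$$\varphi_0(z,t):=-\tfrac12\|z\|_A^2-\tfrac\nu2\|t\|^2+\nu(\|z\|-2R)_+^2+\nu(\|t\|-2R)_+^2 .$$

The function $\varphi$ is coercive and has a Lipschitz gradient. It is $\rho$-weakly convex because $\nu+\eta L'\le\rho$.

The concavity in $t$ pushes long proximal steps out of $\mathcal D$, while short steps are local in $z$. The next lemma makes this precise.

**Lemma 5.2.** For (9) and any $(\tau,w)$, $O_d(1)$ queries to $h$ determine $\varphi(w)$, the whole set $\operatorname{prox}_{\varphi/\tau}(w)$, and the values of $\varphi$ on it.

*Proof.* Lemma 5.1(c) gives $\varphi(w)$. The proximal objective is $\Phi+\eta W$, where

$$\Phi:=\varphi_0+\tfrac\tau2\|\cdot-w\|^2=\Phi_1(z)+\Phi_2(t)$$

is known without any query.

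*When $\tau\le\nu-\gamma$.* Let $y\in\mathcal D$, and let $e$ be a unit vector in the $t$-space. The terms with positive parts vanish at $y$ and $y\pm Re$, so

$$\tfrac12\big(\Phi(y+Re)+\Phi(y-Re)\big)=\Phi(y)+\tfrac{\tau-\nu}2R^2<\Phi(y)-2\eta N .$$

Since $-2\eta N\le\eta W\le0$, neither $\Phi$ nor $\Phi+\eta W$ has a minimizer in $\mathcal D$. The two functions agree outside $\mathcal D$. The proximal set is therefore $\operatorname{argmin}\Phi$, and $\varphi=\varphi_0$ on it.

*When $\tau>\nu-\gamma=\lambda'+\gamma$.* Now $\Phi_1$ is $\gamma$-strongly convex. Let $\bar z$ be its minimizer. Any proximal point $(z,t)$ satisfies

$$\nabla\Phi_1(z)=-\eta\,\vartheta'(\Psi(z,t)/N)\,\nabla\hat h(z).$$

Since $0\le\vartheta'\le1$, it follows that

$$\gamma\|z-\bar z\|\le\eta\|\nabla\hat h(\bar z)\|+\eta L\|z-\bar z\|.$$

As $\eta L\le\gamma/2$, we obtain $\|z-\bar z\|\le\|\nabla\hat h(\bar z)\|/L$. Lemma 5.1(c) at $\bar z$ thus reveals $\varphi$ on a cylinder containing all proximal points. Minimizing over that cylinder gives the proximal set. ∎

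In the second case, $\bar z$ depends continuously on $w$, and the revealed ball has a margin of $1/L$. So in both cases the same queries determine the proximal mapping near $w$. The generalized derivatives used by a semismooth Newton solver can therefore be simulated too.

**Theorem 5.3.** Let $d=d(H)\ge1$ and $\lambda'<\rho<\lambda$. There is $C$, depending only on $d$, such that for all $N\ge1$,

$$Q_d(N)\le1+C\,P_H^\rho\Big(\frac{CN}{\rho-\lambda'}\Big),\qquad P_H^\rho(N)\le1+Q_d\Big(\kappa\Big(1+\frac\kappa{\lambda-\rho}\Big)N\Big).$$

Both inequalities hold for deterministic and for randomized algorithms. The first remains true if $P^\rho_H$ is restricted to coercive regularizers with Lipschitz gradient.

*Proof.* For the first inequality, query $h$ at $0$, and stop if $\|\nabla h(0)\|\le1$. Otherwise consider (9), for which

$$g(z,t)=\eta W(z,t)+\tfrac{\lambda-\nu}2\|t\|^2+\nu(\|z\|-2R)_+^2+\nu(\|t\|-2R)_+^2 .$$

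Here $g(0)=-\eta N$ and $\inf g\ge-2\eta N$.

If $g(z,t)\le g(0)$, then $W(z,t)\le-N$, so $\Psi(z,t)\le0$. It follows that $\hat h(z)\le0$, that $\|z\|\le4N$, and that $\nabla_zg(z,t)=\eta\nabla\hat h(z)$. By Lemma 5.1(b), every $(\eta/4)$-solution of (S) yields a solution of (1).

For this instance, $\Delta/\varepsilon^2=16N/\eta=96L'N/(\rho-\lambda')$. Run an optimal algorithm for (S), answering its calls by Lemma 5.2. This proves the first inequality.

For the second, $\varphi+\frac\lambda2\|\cdot\|^2$ is $(\lambda-\rho)$-strongly convex. In terms of its convex conjugate,

$$m(\alpha)=\tfrac12\|\alpha\|^2-\big(\varphi+\tfrac\lambda2\|\cdot\|^2\big)^*(V\alpha).$$

Hence $\nabla m$ is Lipschitz with constant $1+\kappa/(\lambda-\rho)$. By Lemma 3.1, one call gives $m(\alpha)$ and $\nabla m(\alpha)=\xi$. Apply an optimal algorithm for (1), rescaled to tolerance $\varepsilon/\sqrt\kappa$, and make one more call at its output. ∎

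**Corollary 5.4.** For fixed $H$, the quantity $P_H(N)$ satisfies the bounds in the table of Section 1.2. In particular, its deterministic version is polylogarithmic in $N$ if and only if $H=\lambda I-uu^\top$ for some, possibly zero, vector $u$.

*Proof.* The lower bounds follow from $P_H\ge P_H^\rho$ and Theorems 5.3 and 2.2. The upper bounds follow from Propositions 3.2 and 3.3. The stated form of $H$ is equivalent to $d(H)\le1$. ∎

**Corollary 5.5.** Let $u\ne0$, and let $K=\|u\|^2\Delta/\varepsilon^2$ be sufficiently large. With absolute constants, and for both deterministic and randomized algorithms:

(a) If $H=\sigma I-uu^\top\succ0$ and $n\ge2$, the worst-case cost is $\Theta(\log K)$.

(b) If $H=\sigma I+uu^\top$ with $\sigma>0$ and $n\ge8$, the worst-case cost is $\Theta(K)$.

*Proof.* The upper bounds are Propositions 3.3 and 3.2. For the lower bounds, take $\rho=(\lambda+\lambda')/2$, so that $\rho-\lambda'=\|u\|^2/2$. In (a), apply Theorems 5.3 and 2.2 with $d=1$.

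In (b), use (9) on an eight-dimensional subspace containing $u$, where $d=7$. Extend $\varphi$ to be constant along the orthogonal complement. The proximal mapping acts as the identity on that complement, and $\varepsilon$-solutions project to $\varepsilon$-solutions. The constants are therefore independent of $n$. ∎

**Remark 5.6.** For $H=\sigma I+uu^\top$ and $n\ge8$, the transition occurs at $\rho=\sigma$. Every fixed $\rho>\sigma$ forces $\Omega(\varepsilon^{-2})$ calls by Theorems 5.3 and 2.2. If $\rho<\sigma$, the convex theory of [3] applies to $\varphi+\frac\rho2\|\cdot\|^2$ in the metric $H-\rho I$, and bisection converges linearly.

## 6 Limited-memory matrices

It remains to compute $d$ for the matrices used in practice. Note that $d(B+\mu I)=d(B)$ for every shift $\mu$.

Each Kleinmichel update in [1] rescales the current matrix and adds a nonzero positive semidefinite rank-one term. Starting from a multiple of the identity, $M$ updates give $B=\sigma I+UU^\top$ with $1\le\operatorname{rank}U\le M$. The top eigenspace lies in the range of $U$, so $d(B)\ge n-M$. Other secant updates are covered by the following observation.

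**Proposition 6.1.** Let a step $p$ and a gradient difference $\zeta$ be linearly independent, with $\langle p,\zeta\rangle>0$. Put $\delta:=\|\zeta\|^2/\langle p,\zeta\rangle$.

(a) If $B=\sigma I+E$ is symmetric positive definite, $Bp=\zeta$ and $\sigma\le\delta$, then $d(B)\ge n-\operatorname{rank}E$.

(b) If $\sigma>\delta$, then

$$B:=\sigma I-\frac{(\sigma p-\zeta)(\sigma p-\zeta)^\top}{\langle\sigma p-\zeta,p\rangle}$$

is positive definite, satisfies $Bp=\zeta$, and has $d(B)=1$.

*Proof.* (a) Since $p$ is not an eigenvector of $B$,

$$\|\zeta\|^2=\langle p,B^2p\rangle<\lambda_{\max}(B)\langle p,Bp\rangle.$$

Hence $\lambda_{\max}(B)>\delta\ge\sigma$, and every top eigenvector lies in the range of $E$.

(b) Cauchy–Schwarz gives $\delta\ge\langle p,\zeta\rangle/\|p\|^2$, so the denominator is positive. The secant equation is immediate. The only eigenvalue other than $\sigma$ is simple and equals

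$$\frac{\sigma\langle p,\zeta\rangle-\|\zeta\|^2}{\langle\sigma p-\zeta,p\rangle}\in(0,\sigma). \qquad ∎$$

Part (a) gives $d(B)\ge n-2M$ for L-BFGS with the initialization $\delta I$ used in [1], provided the latest pair is linearly independent. The matrix in (b) is the zero-memory SR1 matrix of [2, 3]. For it, Proposition 3.3 guarantees logarithmic cost for every regularizer satisfying Assumption 1 and every shift $\mu\ge0$.

## 7 Conclusion

For black-box nonconvex regularizers, a small correction rank does not make the quasi-Newton subproblem cheap. One positive rank-one term already makes proximal-gradient iteration order-optimal in dimension eight. One negative rank-one term admits a logarithmic solver.

Three questions are not settled here. First, the table leaves a gap for $d=3$ and does not give the randomized cost for $d=2,4,5$. Second, our hard regularizers are not separable, so the bounds do not exclude faster solvers for particular penalties. Third, the bounds concern the accurate solution of one subproblem. They do not determine the total cost of an outer method that accepts coarse inner solutions.

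## A Omitted proofs

### Proof of Proposition 3.3

Replace $m$ by $c^{-2}m(c\,\cdot)$, where $c=\varepsilon/(35d\sqrt\kappa)$, and rescale $\xi$ accordingly. Then (2) still holds, and $m(0)-\inf m\le K':=(35d)^2K$. It suffices to find $\alpha$ with $m(\alpha)\le m(0)$ and $\|\xi\|\le35d$.

Query $0$, and stop if $\|\xi\|\le1$. Otherwise $z_0:=-\xi$ satisfies $m(z_0)\le m(0)-\frac12$. Define

$$R_j:=4K'2^{-j},\qquad\nu_j:=\frac{(3/4)^j}{R_j},\qquad\psi_j:=m+\sum_{i\le j}\nu_i\|\cdot-z_i\|^2 ,$$

with the points $z_i$ chosen below. Let $J$ be the first index with $R_J\le1/(18d)$. Then $\sum_{i\le J}\nu_i\le3/R_J\le108d$. Hence each $\psi_j$ satisfies an inequality like (2), with quadratic term $\frac\Gamma2\|\beta-\alpha\|^2$, where $\Gamma:=1+216d$.

We construct nested cubes $C_j\ni z_j$ of side $R_j$ such that

$$\psi_j(z_j)\le m(0)-\tfrac12,\qquad\psi_j>\psi_j(z_j)\ \text{ on the boundary of }C_j. \tag{10}$$

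Center $C_0$ at $z_0$. On its boundary, $\psi_0\ge\inf m+K'\ge m(0)$, so (10) holds.

*Halving the cube.* Cut $C_j$ into $6^d$ equal cells by $5d$ hyperplane sections. On each section, query a regular grid of mesh at most $\delta_j$, where

$$\Gamma d\,\delta_j^2=\nu_{j+1}R_j^2/36 .$$

Let $z_{j+1}$ minimize $\psi_j$ among these grid points and $z_j$. Then $\psi_{j+1}(z_{j+1})=\psi_j(z_{j+1})\le\psi_j(z_j)$.

Every point $\beta$ of a section is a convex combination of grid points within distance $\sqrt d\,\delta_j$. Averaging the quadratic upper bound at $\beta$ over these points gives

$$\psi_j(\beta)\ge\psi_j(z_{j+1})-\tfrac12\Gamma d\,\delta_j^2 . \tag{11}$$

Choose a cell containing $z_{j+1}$. Let $C_{j+1}\subset C_j$ be a $3\times\dots\times3$ block containing this cell and all its neighbors. Each facet of $C_{j+1}$ lies either in the boundary of $C_j$, or in a section at distance at least $R_j/6$ from $z_{j+1}$. In the first case, the strict inequality in (10) is inherited. In the second, the new penalty is at least $\Gamma d\,\delta_j^2$, and (11) gives the strict inequality.

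We have $R_j/\delta_j=O_d\big(\sqrt{K(2/3)^j}\big)$ and $J=O_d(\log K)$. The grids therefore cost at most

$$\sum_{j<J}5d\,(2+R_j/\delta_j)^{d-1}=O_d\big(\log K+K^{(d-1)/2}\big)$$

calls.

*The last cube.* Put $R=R_J$. By (10), $\psi_J$ attains its minimum over $C_J$ at an interior point $z^*$, and $m(z^*)\le m(0)-\frac12$. On $C_J$, the penalty $\psi_J-m$ is Lipschitz with constant $\sum_i2\nu_i\sqrt d\,R_i\le8\sqrt d$. Hence

$$m(\beta)\ge m(z^*)-8\sqrt d\,\|\beta-z^*\|\qquad\text{for }\beta\in C_J .$$

Comparison with (2) shows that the vector $\xi$ at $z^*$ has norm at most $8\sqrt d$. Consequently,

$$m(z^*)-8dR\le m\le m(z^*)+9dR\le m(0)\qquad\text{on }C_J .$$

Query the center $\alpha$ of $C_J$, and let $\xi$ now denote the vector returned there. If $\xi\ne0$, apply (2) with $\beta=\alpha-\frac R2\xi/\|\xi\|\in C_J$. This gives $\frac R2\|\xi\|\le17dR+R^2/8$, so $\|\xi\|\le35d$. ∎

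### Proof of Lemma 5.1

Let $0<\beta\le1/(8\sqrt d)$, to be fixed later. The function

$$\delta(z):=\beta(1+\|\nabla h(z)\|)$$

is $\beta$-Lipschitz. Call a pair $(k,p)$, with $k\in\mathbb Z$ and $p\in2^k\mathbb Z^d$, *selected* if $\delta(p)/4\le2^k\le2\delta(p)$. Fix a smooth $\chi\ge0$ that is supported in $[-1,1]^d$ and equals $1$ on $[-\frac12,\frac12]^d$. Put $\chi_{k,p}(z):=\chi(2^{-k}(z-p))$.

*Covering.* Given $z$, choose $k$ with $\delta(z)/2<2^k\le\delta(z)$, and a nearest grid point $p$. Then $|\delta(p)-\delta(z)|\le\delta(z)/16$. So $(k,p)$ is selected, and $\chi_{k,p}(z)=1$.

*Bounded overlap.* If $z$ lies in the support of a selected $\chi_{k,p}$, then $|\delta(z)-\delta(p)|\le\delta(p)/4$. Hence $\delta(z)/5\le2^k\le3\delta(z)$. It follows that every selected pair whose support meets $\mathbb B_{\delta(w)}(w)$ satisfies

$$\delta(w)/6\le2^k\le4\delta(w),\qquad\|p-w\|\le5\sqrt d\,\delta(w). \tag{12}$$

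The number of pairs satisfying (12) is $O_d(1)$, independently of $\beta$.

*Interpolation.* With all sums taken over selected pairs, define

$$\pi_{k,p}:=\frac{\chi_{k,p}}{\sum\chi_{k',p'}},\qquad T_p(z):=h(p)+\langle\nabla h(p),z-p\rangle,\qquad\tilde h:=\sum\pi_{k,p}T_p .$$

One query at $w$ gives the list (12). Queries at the listed points then determine which pairs are selected, and their functions $T_p$. Thus $O_d(1)$ queries determine $\tilde h$ on $\mathbb B_{\delta(w)}(w)$.

Fix $z$. Covering and bounded overlap give $\|\nabla^j\pi_{k,p}(z)\|=O_d(\delta(z)^{-j})$ for $j\le2$. For each pair whose support contains $z$, the affine function $T_p-T_z$ has value $O_d(\delta(z)^2)$ at $z$ and gradient $O_d(\delta(z))$. Differentiating the identity $\tilde h-T_z=\sum\pi_{k,p}(T_p-T_z)$ at $z$ yields

$$|\tilde h-h|\le C\delta^2,\qquad\|\nabla\tilde h-\nabla h\|\le C\delta,\qquad\|\nabla^2\tilde h\|\le C,$$

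where $C$ depends only on $d$. Now fix $\beta=\beta(d)$ so small that

$$|\tilde h-h|\le\tfrac1{100}(1+\|\nabla h\|)^2,\qquad\|\nabla\tilde h-\nabla h\|\le\tfrac14(1+\|\nabla h\|). \tag{13}$$

*The surrogate.* Set $L:=\max\{C+1,2/\beta\}$ and

$$\hat h(z):=\tilde h(z_0+z)-\tilde h(z_0)+\tfrac14\big(\sqrt{1+\|z\|^2}-1\big).$$

Let $G=\|\nabla h(0)\|>1$. Then $h(z_0)\le h(0)-G^2/2$ and $\|\nabla h(z_0)\|\le2G$, so (13) gives $\tilde h(z_0)\le h(0)-\frac25$. Moreover, (13) and $\|\nabla h\|^2\le2(h-\inf h)$ give $\tilde h\ge\inf h-\frac1{50}$. These two estimates and the Hessian bound prove (a).

If $\|\nabla\hat h(z)\|\le\frac14$, then $\|\nabla\tilde h(z_0+z)\|\le\frac12$, and (13) gives $\|\nabla h(z_0+z)\|\le1$. If also $\hat h(z)\le0$, then

$$h(z_0+z)\le\tilde h(z_0)+\tfrac1{25}\le h(0).$$

This proves (b).

Finally, (13) implies $(1+\|\nabla\hat h(w)\|)/L\le\delta(z_0+w)$, which proves (c). ∎
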